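# A Convex Barrier Proof of the Cumulative Intensity Error Bound for the TR-CIE Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers for discrete flow matching (DFM) must estimate the integral of each jump intensity over a time step. The TR-CIE sampler of Fu and Fan (2026) extrapolates from the current model output and a cached one. Their main theorem bounds the resulting error by a term cubic in the step size plus a term proportional to the Hamming distance between consecutive states. We prove this theorem with one convexity inequality. A single parabola encloses the extrapolation error, and its area is exactly their bound. The proof uses no Taylor expansion, interpolation remainder, or intermediate estimator. It also covers the clamped estimator and shows that the constants are optimal. As a supplement, we derive first-order convergence in Kullback–Leibler (KL) divergence for the sampler as implemented, including its rule for rejecting multiple jumps.

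## 1 Introduction

Discrete diffusion and discrete flow models generate token sequences by running a continuous-time Markov chain (CTMC) whose intensities come from a neural network (Campbell et al., 2022; Gat et al., 2024). Network evaluations are expensive, so the chain is usually simulated by $\tau$-leaping (Gillespie, 2001). This method holds the state fixed during a step and draws Poisson counts whose means approximate the integrated intensities.

Fu and Fan (2026) compute these means by a two-step Adams–Bashforth rule in a rescaled time variable. Their Time-Reparameterized Cumulative Intensity Extrapolation (TR-CIE) sampler reuses the previous network output, although that output may belong to a different state. Their main result (Theorem 4.2 there) is the local bound

$$
\big|\widehat\Lambda_{n,d,s}-\Lambda_{n,d,s}(x_n)\big|\le C_2h_n^3+C_3h_n\,\mathrm d_H(x_n,x_{n-1}). \tag{1}
$$

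This paper gives a shorter proof of (1), with the same constants and no additional hypotheses.

### 1.1 Related Work

**Local Error of Multistep Rules.** Fu and Fan prove (1) in two stages. They first study a reference estimator that evaluates the history at the current state. This takes two Taylor expansions, a cancellation of first derivatives, and two remainder estimates. A second lemma then transfers the result to the cached estimator. The textbook alternative for the first stage integrates the Lagrange interpolation remainder; see Cui et al. (2026) for a recent use in diffusion sampling. That route needs the remainder theorem. It also still needs the second stage, because the cached value need not lie on the graph of the integrand.

**Convexity and Comparison Arguments.** Applying an inequality for convex functions to $M_2t^2/2\pm f$ is a classical way to bound the errors of the midpoint and trapezoidal rules (Niculescu and Persson, 2004; see also Wąsowicz, 2008). Barrier functions are a standard tool in the study of maximum principles (Protter and Weinberger, 1967). We borrow both ideas. Our observation is that a linear term in the barrier absorbs the cache error, so one comparison gives all of (1). Cao et al. (2022) study sharp bounds for linear extrapolation in several variables.

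**Convergence of Discrete Samplers.** KL bounds for $\tau$-leaping have been obtained by change of measure (Ren et al., 2024), which is also the approach of Fu and Fan, and by differential inequalities (Liang et al., 2025). Wan et al. (2026) point out that multiple jumps can make the path KL divergence infinite. Wei and Pearson (2026) isolate a multiple-jump error for count data. Our supplementary global bound combines a coupling through shared Poisson processes, as in Anderson et al. (2011), with an elementary estimate of reverse Pinsker type (see Sason and Verdú, 2016).

### 1.2 Contributions

The original proof of (1) is already elementary. We simplify it by replacing both stages, and all their remainder terms, with one application of the definition of convexity.

- We prove Theorems 4.1 and 4.2 of Fu and Fan together, with identical constants. Appendix B.2 contains the whole proof.
- We show that the constants are attained and that clamping preserves the bound. For the clamped estimator, a bound of the form (1) needs neither their state-sensitivity assumption nor an upper bound on the step ratios.
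- We prove the drift condition that they check empirically, and we obtain their global rate for the implemented update rule.

### 1.3 Notation

Write $[V]=\{1,\dots,V\}$. States belong to $\mathcal X=[V]^D$, and $x^d$ is the $d$-th coordinate of $x$. The Hamming distance is $\mathrm d_H$ and the indicator function is $\mathbb I$. A *channel* at $x$ is a pair $(d,s)\in[D]\times[V]$ with $s\ne x^d$. For a grid $0=\tau_0<\dots<\tau_N=T$, set $h_n=\tau_{n+1}-\tau_n$, $r_n=h_n/h_{n-1}$ for $n\ge1$, and $h_{\max}=\max_nh_n$.

## 2 Preliminaries

This section recalls the setting of Fu and Fan (2026).

### 2.1 Stepwise Cumulative Intensities

We use the time variable $\tau=-\ln(1-\kappa_t)$, where $\kappa_t$ is the DFM schedule. The learned CTMC $(X_\tau)_{\tau\in[0,T]}$ starts from a law $p_{\rm src}$. In state $x$, it changes coordinate $d$ to $s\neq x^d$ at rate $\tilde u^d_\tau(s;x)$. The quantity to be estimated is

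$$
\Lambda_{n,d,s}(x)=\int_{\tau_n}^{\tau_{n+1}}\tilde u^d_\tau(s;x)\,\mathrm d\tau .
$$

### 2.2 The TR-CIE Sampler

**Extrapolation.** For $n\ge1$, a current state $x$ and a history state $z$, define

$$
\widehat\Lambda_{n,d,s}(x,z)=h_n\Big[\Big(1+\frac{r_n}2\Big)\tilde u^d_{\tau_n}(s;x)-\frac{r_n}2\,\tilde u^d_{\tau_{n-1}}(s;z)\Big]. \tag{2}
$$

TR-CIE takes $(x,z)=(x_n,x_{n-1})$. The reference estimator, TR-CIE-Exact, takes $(x,z)=(x_n,x_n)$. At $n=0$, both use $h_0\tilde u^d_0(s;x_0)$. As is implicit in the original analysis, the model output is taken to be defined even when $s=z^d$.

**Clamping and Update.** Let $\widehat\Lambda^{\rm c}_{n,d,s}$ be the point of $[\varepsilon_0h_n,Mh_n]$ nearest to $\widehat\Lambda_{n,d,s}$. The sampler starts from $x_0\sim p_{\rm src}$. At step $n$, it draws an independent Poisson count with mean $\widehat\Lambda^{\rm c}_{n,d,s}$ for each channel at $x_n$. A coordinate whose counts sum to one moves to the selected token. All other coordinates keep their values.

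## 3 Method

**The Estimator as an Area.** Place $\tau_n$ at the origin. Then (2) is the integral over $[0,h_n]$ of the line through the cached output and the current output. It therefore suffices to bound the gap between this line and the intensity at the frozen state.

**A Single Barrier.** We know three things about the gap. It vanishes at $0$, its size at $-h_{n-1}$ is at most some cache error $\delta$, and its second derivative is at most $M_2$ in absolute value. The parabola

$$
b(t)=\frac{M_2}{2}\,t(t+h_{n-1})+\frac{\delta}{h_{n-1}}\,t
$$

meets all three constraints with equality. Convexity forces the gap to stay between $-b$ and $b$ throughout the step, and integrating $b$ gives (1).

## 4 Theoretical Analysis

We state the results here and prove them in Appendix B.

**Assumptions.** We use the four conditions of Fu and Fan, recorded in Appendix B.1. They bound the second time derivative by $M_2$ (Assumption 1), confine the intensities to $[\varepsilon_0,M]$ (Assumption 2), give a Hamming–Lipschitz constant $L_x$ (Assumption 3), and confine the step ratios to $[r_{\min},r_{\max}]$ (Assumption 4). Set

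$$
C_2=\Big(\frac16+\frac1{4r_{\min}}\Big)M_2,\qquad C_3=\frac{r_{\max}}2L_x,\qquad R=DVM .
$$

### 4.1 Local Cumulative Intensity Error

**Theorem 4.1.** *Suppose Assumptions 1 and 3 hold. For every $n\ge1$, all states $x,z$, and every channel $(d,s)$ at $x$,*

$$
\big|\widehat\Lambda_{n,d,s}(x,z)-\Lambda_{n,d,s}(x)\big|\le\Big(\frac16+\frac1{4r_n}\Big)M_2h_n^3+\frac{r_n}2L_xh_n\,\mathrm d_H(x,z). \tag{3}
$$

*If Assumption 2 also holds, then $\widehat\Lambda^{\rm c}_{n,d,s}(x,z)$ satisfies the same bound. Under Assumption 4, the right side is at most $C_2h_n^3+C_3h_n\,\mathrm d_H(x,z)$.*

Taking $(x,z)=(x_n,x_{n-1})$ gives (1) along every trajectory. Taking $z=x=x_n$ gives the cubic bound for TR-CIE-Exact, which is Theorem 4.1 of Fu and Fan. In both cases the constants are those of their appendix.

For the clamped estimator, fewer hypotheses suffice.

**Corollary 4.2.** *Suppose only that Assumptions 1 and 2 hold and that $r_n\ge r_{\min}>0$. Then, for $n,x,z,d,s$ as above,*

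$$
\big|\widehat\Lambda^{\rm c}_{n,d,s}(x,z)-\Lambda_{n,d,s}(x)\big|\le C_2h_n^3+(M-\varepsilon_0)\,h_n\,\mathbb I(x\ne z),
$$

*whatever value is stored for the entry $s=z^d$.*

The next result recovers Corollary 4.3 of Fu and Fan and shows that its drift hypothesis always holds.

**Corollary 4.3.** *Under Assumptions 1–4, for $n\ge1$ the sampler satisfies $\mathbb E\,\mathrm d_H(x_n,x_{n-1})\le Rh_{n-1}$. The expected local error, with or without clamping, is at most*

$$
C_2h_n^3+C_3h_n\,\mathbb E\,\mathrm d_H(x_n,x_{n-1})\le C_2h_n^3+C_3R\,h_nh_{n-1}.
$$

### 4.2 Global Error Decomposition and Remarks

Let $p_T$ be the law of $X_T$ and $q_T$ the law of the sampler output $x_N$. Define

$$
\begin{aligned}
\mathcal E_{\rm mult}&=R^2\sum_nh_n^2,\\
\mathcal E'_{\rm var}&=\sum_n\mathbb E\sum_{(d,s)}\int_{\tau_n}^{\tau_{n+1}}\Big|\tilde u^d_\tau(s;X_{\tau_n})-\frac{\Lambda_{n,d,s}(X_{\tau_n})}{h_n}\Big|\,\mathrm d\tau,\\
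\mathcal E'_{\rm int}&=\sum_n\mathbb E\sum_{(d,s)}\big|\widehat\Lambda^{\rm c}_{n,d,s}-\Lambda_{n,d,s}(X_{\tau_n})\big|.
\end{aligned}
$$

The inner sums run over channels at $X_{\tau_n}$, and the estimator is evaluated on the grid states of the exact chain. Let $M_1$ be the maximum of $|\partial_\tau\tilde u|$ over times, states and channels. It is finite by Assumption 1.

**Theorem 4.4.** *Under the hypotheses of Corollary 4.2,*

$$
\mathrm{KL}(p_T\|q_T)\le A\,(\mathcal E_{\rm mult}+\mathcal E'_{\rm var}+\mathcal E'_{\rm int}),\qquad A=1+Rh_{\max}+\ln\frac M{\varepsilon_0}. \tag{4}
$$

*The three terms satisfy*

$$
\mathcal E_{\rm mult}\le R^2Th_{\max},\qquad \mathcal E'_{\rm var}\le\tfrac12DVM_1Th_{\max},
$$

$$
\mathcal E'_{\rm int}\le DV\big(\tfrac12M_1+C_2T\big)h_{\max}^2+R^2Th_{\max},
$$

*and the last summand is absent for TR-CIE-Exact. In particular, $\mathrm{KL}(p_T\|q_T)=O(h_{\max})$.*

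**Remark 4.5 (Optimal Constants).** The barrier itself gives equality in (3). Fix $n,x,z$, take $b$ from Section 3 with $\delta=L_x\mathrm d_H(x,z)$, and set
$$\tilde u^d_\tau(s;y)=a+b(\tau-\tau_n)+L_x\mathrm d_H(y,x),$$
where $a$ is large enough to make this positive on $[0,T]$. Assumptions 1 and 3 hold. Both model outputs in (2) equal $a$, so the error is exactly $\int_0^{h_n}b$, the right side of (3).

**Remark 4.6 (Multiple Jumps).** Fu and Fan prove their three-term KL inequality for a continuous-time process with piecewise constant intensities. For the update in Section 2.2, a term such as $\mathcal E_{\rm mult}$ is necessary. Take $D=1$, $V=2$, $\tilde u\equiv\varepsilon_0=M=1$, and a fixed initial token. Their three terms measure differences of intensities, so all three vanish. However, step $n$ changes the token with probability $\pi_n=e^{-h_n}\sinh h_n<\frac12$ in the exact chain, and with the smaller probability $\pi_n=h_ne^{-h_n}$ in the sampler. The probability of ending at the initial token is $\frac12+\frac12\prod_n(1-2\pi_n)$, so $p_T\ne q_T$. We therefore prove (4), which has the same orders in $h_{\max}$, instead of reproving their inequality.

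## 5 Conclusion

The local error of TR-CIE is at most the area under one parabola. Its quadratic part accounts for curvature in time, and its added linear part accounts for the stale cache. This gives the theorem of Fu and Fan from a single convexity inequality and identifies the worst case.

## Impact Statement

This work analyzes an existing algorithm and introduces no new model, data, or generative capability.

# Appendix

## A Discussions and Future Work

The barrier argument uses Assumption 1 only through the convexity of $M_2\tau^2/2\pm\tilde u^d_\tau(s;x)$. Theorem 4.1 therefore also holds when the first time derivative is merely $M_2$-Lipschitz. We have not optimized the dependence of Theorem 4.4 on $D$ and $V$. Our results do not decide when TR-CIE has smaller terminal error than Euler $\tau$-leaping, a question raised by Fu and Fan.

## B Proofs

Appendix B.2 proves the main theorem. The later subsections concern only its consequences.

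### B.1 Assumptions

**Assumption 1 (Time Regularity).** For each state $x$ and channel $(d,s)$ at $x$, the function $\tau\mapsto\tilde u^d_\tau(s;x)$ belongs to $C^2[0,T]$, and $|\partial_\tau^2\tilde u^d_\tau(s;x)|\le M_2$.

**Assumption 2 (Boundedness).** All values of $\tilde u$ lie in $[\varepsilon_0,M]$, where $0<\varepsilon_0\le M<\infty$.

**Assumption 3 (State Sensitivity).** For all $\tau,d,s,x,z$, we have $|\tilde u^d_\tau(s;x)-\tilde u^d_\tau(s;z)|\le L_x\mathrm d_H(x,z)$.

**Assumption 4 (Grid Regularity).** For all $n\ge1$, we have $0<r_{\min}\le r_n\le r_{\max}<\infty$.

### B.2 TR-CIE: Local Error with Drift

*Proof of Theorem 4.1.* Put $h=h_n$, $k=h_{n-1}$, $\delta=L_x\mathrm d_H(x,z)$, and $f(t)=\tilde u^d_{\tau_n+t}(s;x)$. Let $\ell$ be the affine function with $\ell(0)=f(0)$ and $\ell(-k)=\tilde u^d_{\tau_{n-1}}(s;z)$. Then

$$
\int_0^hf=\Lambda_{n,d,s}(x),\qquad\int_0^h\ell=h\,\ell(0)+\frac{h^2}{2k}\big(\ell(0)-\ell(-k)\big)=\widehat\Lambda_{n,d,s}(x,z).
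$$

Define

$$
b(t)=\frac{M_2}2\,t(t+k)+\frac\delta k\,t,
$$

and let $g$ be either of the functions $b\pm(f-\ell)$. Since $g''=M_2\pm f''\ge0$, the function $g$ is convex on $[-k,h]$. Also $g(0)=0$, and Assumption 3 gives $g(-k)\le-\delta+\delta=0$. Hence, for $0\le t\le h$,

$$
0=(t+k)\,g(0)\le t\,g(-k)+k\,g(t)\le k\,g(t).
$$

This holds for both signs, so $|f-\ell|\le b$ on $[0,h]$. Integrating gives

$$
\big|\widehat\Lambda_{n,d,s}(x,z)-\Lambda_{n,d,s}(x)\big|\le\int_0^hb=M_2\Big(\frac{h^3}6+\frac{kh^2}4\Big)+\frac{\delta h^2}{2k},
$$

which is (3) because $r_n=h/k$.

Under Assumption 2, the target $\Lambda_{n,d,s}(x)$ lies in $[\varepsilon_0h,Mh]$, so projecting the estimate onto this interval cannot increase its error. The final claim follows from $r_{\min}\le r_n\le r_{\max}$. ∎

### B.3 Clamped and Expected Errors

*Proof of Corollary 4.2.* If $z=x$, then $\ell(-k)=f(-k)$ and $s\ne z^d$. The proof above then applies with $\delta=0$ and without Assumption 3. If $z\ne x$, the clamped estimate and the target both lie in an interval of length $(M-\varepsilon_0)h_n$. ∎

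*Proof of Corollary 4.3.* Each coordinate that changes in step $n-1$ requires its own Poisson event. There are at most $DV$ counts, each with mean at most $Mh_{n-1}$. Thus $\mathbb E\,\mathrm d_H(x_n,x_{n-1})\le Rh_{n-1}$. Now take expectations in Theorem 4.1. ∎

### B.4 KL Decomposition from Intensity Errors

**Lemma B.1.** *Suppose Assumptions 1 and 2 hold. Fix a step $n$, a state $x$, and numbers $\mu_{d,s}\in[\varepsilon_0,M]$ indexed by the channels at $x$. Let $P$ be the law of $X_{\tau_{n+1}}$ given $X_{\tau_n}=x$. Let $Q$ be the law of one sampler update from $x$ with Poisson means $h_n\mu_{d,s}$. Then*

$$
\mathrm{KL}(P\|Q)\le A\Big(R^2h_n^2+\sum_{(d,s)}\int_{\tau_n}^{\tau_{n+1}}\big|\tilde u^d_\tau(s;x)-\mu_{d,s}\big|\,\mathrm d\tau\Big).
$$

*Proof.* Write $h=h_n$. Give each pair $(d,s)\in[D]\times[V]$ an independent unit-rate Poisson process on $[\tau_n,\tau_{n+1}]\times[0,M]$. The total number $K$ of points is Poisson with mean $Rh$.

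Construct the exact chain by thinning (Lewis and Shedler, 1979). Read the points in time order. At a point $(\tau,v)$ of the pair $(d,s)$, set coordinate $d$ to $s$ if $s\neq X^d_{\tau^-}$ and $v\le\tilde u^d_\tau(s;X_{\tau^-})$. The endpoint $X$ has law $P$. For the sampler, count the points with $v\le\mu_{d,s}$ in each channel at $x$. Its output $Y$ has law $Q$.

Fix $y$ and let $m=\mathrm d_H(x,y)$. The event $X=y$ requires a point in each of the $m$ pairs $(d,y^d)$ with $y^d\ne x^d$. The event $Y=y$ occurs whenever the sampler's counts equal one in these channels and zero elsewhere. Therefore

$$
P(y)\le(Mh)^m,\qquad Q(y)\ge(\varepsilon_0h)^me^{-Rh}.
$$

For $\alpha>\beta>0$, the inequality $\beta\ln(\alpha/\beta)\le\alpha-\beta$ gives
$$\alpha\ln(\alpha/\beta)\le(\alpha-\beta)\big(1+\ln(\alpha/\beta)\big).$$
Apply this to the terms of $\mathrm{KL}(P\|Q)$ with $P(y)>Q(y)$, and discard the other terms, which are nonpositive. Since $P(y)-Q(y)\le\Pr(X=y,\,Y\ne y)$, we obtain

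$$
\mathrm{KL}(P\|Q)\le\mathbb E\Big[\mathbb I(X\ne Y)\Big(1+Rh+\mathrm d_H(x,X)\ln\frac M{\varepsilon_0}\Big)\Big]\le A\,\mathbb E\big[K\,\mathbb I(X\ne Y)\big].
$$

The last step uses $\mathrm d_H(x,X)\le K$ and the fact that $X\ne Y$ forces $K\ge1$.

The event $K\ge2$ contributes at most $\mathbb E[K(K-1)]=R^2h^2$ to the last expectation. If $K=1$ and $X\ne Y$, the only point lies between the graphs of $\tilde u^d_\tau(s;x)$ and $\mu_{d,s}$ in some channel at $x$. The probability of this is at most the total area between those graphs, which is the sum in the statement. ∎

*Proof of (4).* Compare the laws of $(X_{\tau_0},\dots,X_{\tau_N})$ and $(x_0,\dots,x_N)$, which have the same initial marginal. Data processing and the chain rule for KL divergence on a finite set give

$$
\mathrm{KL}(p_T\|q_T)\le\sum_{n=0}^{N-1}\mathbb E\,\mathrm{KL}(P_n\|Q_n).
$$

Here $P_n$ and $Q_n$ are the next-state laws of the chain and the sampler, both evaluated at the history $(X_{\tau_0},\dots,X_{\tau_n})$. Apply Lemma B.1 with $x=X_{\tau_n}$ and $\mu_{d,s}=\widehat\Lambda^{\rm c}_{n,d,s}/h_n$. Inserting $\Lambda_{n,d,s}(x)/h_n$ in each integrand and using the triangle inequality yields (4). ∎

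### B.5 Scaling Rates

We finish the proof of Theorem 4.4 by bounding its three terms.

**(i) Multiple-Jump Error.** We have $\sum_nh_n^2\le Th_{\max}$.

**(ii) Time-Variation Error.** An $M_1$-Lipschitz function on an interval of length $h_n$ differs from its average by at most $M_1h_n/2$. Each channel thus contributes at most $M_1h_n^2/2$ in step $n$, and there are at most $DV$ channels.

**(iii) Integration Error.** The initial Euler step contributes at most $DVM_1h_0^2/2$. The exit rate of the exact chain is at most $R$, so $\Pr(X_{\tau_n}\ne X_{\tau_{n-1}})\le Rh_{n-1}$. Corollary 4.2 holds for every pair of states. Hence step $n\ge1$ contributes at most

$$
DVC_2h_n^3+R^2h_nh_{n-1},
$$

and the second term is absent for TR-CIE-Exact. Summing over $n$ gives the stated bound. ∎
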